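# Optimal Scaling Laws at the Cost of SGD: A Computational–Statistical Gap in Kernel Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. (2026) determined the optimal learning-rate schedules of one-pass stochastic gradient descent (SGD) for kernel regression with source exponent $s>0$ and capacity exponent $\beta>1$. On hard tasks, $s<1-1/\beta$, the best bounded schedule gives the rate $N^{-s}$ and misses the minimax rate. We determine how much of this loss can be recovered by any combination of adaptive step sizes, momentum, batching, data reuse and kernel preconditioning. We consider all optimizers that handle feature vectors through inner products and linear combinations, and charge one unit per operation. With $N$ samples and $Q\gtrsim N$ operations, the optimal excess risk is of order

$$N^{-\frac{s\beta}{s\beta+1}}+Q^{-s(1+\beta/2)},$$

up to logarithmic factors in the second term only. At the cost of one SGD pass, the minimax rate is therefore attainable when $s>\frac{\beta-2}{\beta(\beta+2)}$, and every such optimizer misses it polynomially below this threshold. The main step is a lower bound for linear systems: solving a $J\times J$ positive definite system of condition number $O(J^2)$ takes $\Omega(J^2/\log J)$ adaptive linear measurements of the matrix.

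## 1 Introduction

A scaling exponent depends on the optimizer as well as on the task. Using the functional scaling laws of Li et al. (2025), Li et al. (2026) worked out this dependence for the learning-rate schedule (LRS) of one-pass SGD. On easy tasks, power decay attains the minimax rate $N^{-s\beta/(s\beta+1)}$. On hard tasks, a stability cap keeps the *intrinsic time*, the sum of the learning rates, below a multiple of $N$. The optimal schedule is then warmup–stable–decay, and the rate drops to $N^{-s}$. They leave adaptivity, momentum and batch size for future work.

Some of these mechanisms have been studied separately. Batch-size schedules with bounded learning rates keep the exponent $s$ (Bordelon & Mori, 2026; Wang et al., 2026a). Momentum can raise it to $2s$ under suitable assumptions (Zhang et al., 2024; Yarotsky, 2025). Repeated passes restore the minimax rate, at polynomially greater cost (Pillaud-Vivien et al., 2018). Each result concerns one family of methods, so the underlying question remains: *are hard tasks hard only for SGD, or for every optimizer that is as cheap as SGD?*

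Existing lower bounds do not settle this. Bounds for predetermined schedules exclude feedback from the data. Oracle bounds for adaptive methods require the dimension to be at least of the order of the number of queries. Here the effective dimension $N^{1/(s\beta+1)}$ is polynomially smaller than the number of SGD steps.

We answer the question for all optimizers built from inner products and linear combinations of feature vectors. Our contributions are as follows.

**The optimal scaling law in data and compute.** We determine the best excess risk with $N$ samples and $Q\gtrsim N$ operations (Theorem 3.1). At SGD's budget, a hard regime survives exactly when $\beta>2$, and it is smaller than the one that momentum leaves.

| Method with $O(N)$ operations | Exponent on the hardest tasks | Minimax rate attained for |
|---|---|---|
| SGD, best bounded LRS (Li et al., 2026) | $s$ | $s\geqslant 1-\frac1\beta$ |
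| Momentum (Zhang et al., 2024; bounded gradient-noise covariance, up to logarithms) | $2s$ | $s\geqslant\frac12-\frac1\beta$ |
| **Best possible optimizer (this paper)** | $s(1+\frac\beta2)$ | $s>\frac{\beta-2}{\beta(\beta+2)}$ |

**A lower bound under unrestricted adaptivity.** We prove a nearly quadratic lower bound for solving linear systems from scalar measurements (Theorem 4.1) and transfer it to regression (Theorem 4.2). It allows unlimited memory, data and scalar computation. This is the main new ingredient.

**A matching one-pass method.** We attain the bound by combining known preconditioning techniques (Theorem 5.1). We also show that a data-dependent learning rate can carry this guarantee over to the last iterate of single-sample SGD (Proposition 5.2).

## 2 Preliminaries

**Notation.** The symbols $\lesssim,\gtrsim,\eqsim$ and $O(\cdot)$ hide constants that depend only on the parameters $s,\beta,\sigma,\kappa$ below, and $C$ denotes such a constant. All statements are for sufficiently large $N$ and $Q$. We write $\|v\|_A^2=\langle v,Av\rangle$ and use $\preceq$ for the semidefinite order.

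### 2.1 Feature-Space Linear Regression

Let $x$ be a random feature vector in a separable Hilbert space, and let $y=f^*(x)+\epsilon$ with independent noise $\epsilon\sim\mathcal N(0,\sigma^2)$, $\sigma>0$. Let $H=\mathbb E[x\otimes x]$ have nonzero eigenvalues $\lambda_1\geqslant\lambda_2\geqslant\cdots$ and eigenvectors $v_j$, and put $z_j=\lambda_j^{-1/2}\langle v_j,x\rangle$. The excess risk is $\mathcal E(\theta)=\mathbb E_x(\langle\theta,x\rangle-f^*(x))^2$.

**Assumption 2.1 (Capacity and source).** $\lambda_j\leqslant j^{-\beta}$ for all $j$, and $f^*=\sum_j\alpha_j\lambda_j^{s/2}z_j$ with $\sum_j\alpha_j^2\leqslant1$.

**Assumption 2.2 (Sub-Gaussian features).** $\|\langle v,x\rangle\|_{\psi_2}\leqslant\kappa\|v\|_H$ for all $v$, where $\kappa\geqslant2$ is fixed.

Let $\mathcal P$ be the class of distributions satisfying both. Assumption 2.2 is stronger than the fourth-moment upper bound used by Li et al. (2026). Our lower bounds use Gaussian features and so hold under either condition.

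One-pass SGD starts at $\theta_0=0$ and iterates

$$\theta_{k+1}=\theta_k+\eta_k\,(y_k-\langle\theta_k,x_k\rangle)\,x_k,\qquad k=0,\dots,N-1.\tag{1}$$

We use the following result of Li et al. (2026). If $s\geqslant1-1/\beta$, the schedule $\eta_k=\eta_0(1-k/N)^\gamma$, with $\gamma>\beta-1$ and a suitable $\eta_0\eqsim N^{-(1+s\beta-\beta)/(1+s\beta)}$, satisfies

$$\sup_{\mathcal P}\mathbb E\,\mathcal E(\theta_N)\lesssim N^{-\frac{s\beta}{s\beta+1}}.\tag{2}$$

### 2.2 Optimizers and Their Cost

**Definition 2.3.** An *optimizer with budget $Q$* receives $N$ independent samples. It sees the labels, and initially holds the vectors $0,x_0,\dots,x_{N-1}$. It performs at most $Q$ operations, each of one of two kinds:

- form and hold $au+bv$, for held vectors $u,v$ and real numbers $a,b$;
- observe $\langle u,v\rangle$, for held vectors $u,v$.

It then outputs a held vector $\hat\theta$. Every choice may be any measurable function of the labels, the earlier observations and a random seed.

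**Examples.**

- One step of (1) costs two operations, and a mini-batch gradient costs $O(1)$ per sample.
- A momentum buffer, iterate averaging or weight decay adds $O(1)$ per step.
- Polyak steps, AdaGrad-Norm, clipping, line search and hypergradient rules compute their scalars from inner products.
- Multi-pass SGD, variance reduction, conjugate gradients, L-BFGS and Nyström methods are covered. A kernel evaluation costs one operation.

Methods that read individual coordinates, such as Adam or hashing-based sketches, are not covered.

## 3 Optimal Scaling Laws under a Compute Budget

Our question now takes a precise form:

*With $N$ samples and $Q$ operations, how small can the excess risk be made?*

Define $\mathcal E^*(N,Q)=\inf\sup_{\mathcal P}\mathbb E\,\mathcal E(\hat\theta)$, where the infimum is over optimizers with budget $Q$.

**Theorem 3.1 (Optimal scaling law).** *For every $s>0$ and $\beta>1$ there are constants $C_0,c$ such that, whenever $Q\geqslant C_0N$,*

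$$N^{-\frac{s\beta}{s\beta+1}}+(Q\log Q)^{-s(1+\frac\beta2)}\ \lesssim\ \mathcal E^*(N,Q)\ \lesssim\ N^{-\frac{s\beta}{s\beta+1}}+Q^{-s(1+\frac\beta2)}(\log Q)^c .$$

The proof is in Appendix E. Comparing the two exponents at $Q\eqsim N$ gives the threshold

$$s_c=\frac{\beta-2}{\beta(\beta+2)}.$$

**Corollary 3.2 (Phase transition at the cost of SGD).** *Let $C_0N\leqslant Q\leqslant N^{1+o(1)}$.*

- ***Data-limited regime*** *($s>s_c$): the minimax rate is attained with no logarithmic loss,*
$$\mathcal E^*(N,Q)\eqsim N^{-\frac{s\beta}{s\beta+1}}.$$
- ***Compute-limited regime*** *($s<s_c$): the optimal rate is polynomially slower,*
$$\mathcal E^*(N,Q)=N^{-s(1+\beta/2)+o(1)}.$$
*The smallest budget that restores the minimax rate is $N^{\frac{2\beta}{(\beta+2)(s\beta+1)}+o(1)}$.*

Equivalently, a gap exists exactly when the minimax exponent is below $\frac12-\frac1\beta$. For $\beta=6$ and $s=1/24$, the exponents $s$ and $2s$ are $1/24$ and $1/12$. The optimal exponent at SGD's cost is $1/6$, and the minimax exponent is $1/5$.

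The compute term has a simple reading in intrinsic time $T$, at which the unlearned signal is of order $T^{-s}$.

- **How far an optimizer can get.** The budget buys the Gram matrix of $J=\sqrt Q$ samples. This preconditions the top $J$ eigenvalues and makes steps of size $J^\beta$ stable. Each such step costs $J$ operations, so $J$ steps are affordable. Acceleration turns $J$ steps into the progress of $J^2$, giving $T=J^{\beta+2}=Q^{1+\beta/2}$.
- **Why it cannot get further.** The capacity condition permits a $J$-dimensional block with eigenvalues between $J^{-\beta-2}$ and $J^{-\beta}$. On this block, no method saves more than a logarithmic factor over measuring the whole matrix.

## 4 The Limits of Adaptive Optimizers

A *linear measurement* of an unknown symmetric matrix $W$ is the exact value of $\operatorname{tr}(BW)$, for a matrix $B$ chosen by the algorithm. Entries and bilinear forms $u^\top Wv$ are special cases.

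**Theorem 4.1 (Linear systems from linear measurements).** *Let $J$ be sufficiently large and $\mu_J=10^{-9}J^{-2}$. Suppose a randomized algorithm receives $b\in\mathbb R^J$, makes at most $q$ adaptive linear measurements of $W$, and returns $w$ with*

$$\mathbb E\|Ww-b\|^2\leqslant\tfrac12\|b\|^2$$

*for every $b$ and every symmetric $W$ with $\mu_JI\preceq W\preceq I$. Then $q\geqslant J^2/(20\log J)$.*

Since $J(J+1)/2$ measurements determine $W$, this is tight up to the logarithm. It has the following consequence for regression.

**Theorem 4.2 (Compute lower bound).** *For any sample size, every optimizer that observes at most $Q$ inner products satisfies*

$$\sup_{\mathcal P}\mathbb E\,\mathcal E(\hat\theta)\gtrsim(Q\log Q)^{-s(1+\beta/2)}.$$

*This holds even if linear combinations are free and the features are Gaussian with $\lambda_j\eqsim j^{-\beta}$. It also holds for noiseless labels.*

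Both proofs are in Appendix C.

**Remark 4.3.** Braverman et al. (2020) showed that $\Omega(J)$ *matrix–vector products* are needed for a comparable eigenvalue problem. Simulating each inner product by a matrix–vector product would give only $Q^{-s(\beta+2)}$ in Theorem 4.2, up to logarithms. For $Q\geqslant N$ this is always below the statistical rate. The extra factor $J$ in Theorem 4.1 is what reveals the gap.

**Practical implications.** For $s_c<s<1-1/\beta$, the slow rate of SGD can be repaired with a constant-factor increase in operations, given enough memory. For $s<s_c$, no tuning within Definition 2.3 reaches the minimax rate, even with polylogarithmically many epochs.

## 5 An Optimal One-Pass Method for Kernel Regression

Fix a target dimension $d\leqslant N^{1/(s\beta+1)}$ and put $\mu=d^{-\beta}$. The method has two stages.

1. **Preconditioner.** Store $O(d)$ feature vectors and build from them an operator $S$ close to $(H+\mu I)^{-1}$. One small empirical covariance is inverted exactly. Successively larger ones are inverted by Chebyshev iteration, each preconditioned by the previous one.
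2. **Training.** Let $K=\lceil\log N\rceil$ and $\vartheta_0=0$. For $i=1,\dots,K$, take a fresh batch $\mathcal B_i$ of size $m_i=\lfloor N/(4(K-i+1)^2)\rfloor$ and set
$$\vartheta_i=\vartheta_{i-1}-S\Big(\frac1{m_i}\sum_{k\in\mathcal B_i}(\langle\vartheta_{i-1},x_k\rangle-y_k)x_k+\mu\vartheta_{i-1}\Big).\tag{3}$$
Output $\bar\theta=\vartheta_K$ if $\|\vartheta_K\|\leqslant2\mu^{-1/2}$, and $\bar\theta=0$ otherwise.

The stream is read once, and only the stored feature vectors are reused.

**Theorem 5.1 (Matching upper bound).** *Let $s\leqslant1$ and $Q\geqslant N$. With the parameters of Appendix D.2, the method uses $O(Q)$ operations, stores $O(N^{1/(s\beta+1)})$ vectors, and satisfies*

$$\sup_{\mathcal P}\mathbb E\,\mathcal E(\bar\theta)\lesssim N^{-\frac{s\beta}{s\beta+1}}+Q^{-s(1+\beta/2)}(\log Q)^c .$$

*For $\beta\leqslant2$ the second term can be dropped.*

The method does not rely on scalar computation being free. It inverts one Gram matrix of order $O(J)$, with $J\leqslant\min(d,\sqrt Q)$, and its scalar work is $O(QJ)$. This is within the arithmetic cost of its vector operations whenever the feature dimension is at least $J$.

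The same rate can be realized by choosing learning rates in (1).

**Proposition 5.2.** *Let $s\leqslant1$ and $Q\geqslant N$. There is a rule that chooses $\eta_k\in\mathbb R$ from samples $0,\dots,k$, using $O(Q)$ operations in total, such that the last iterate of (1) obeys the bound of Theorem 5.1.*

Together with (2), this shows that Theorem 3.1 is also the optimal scaling law over data-dependent learning rates, once the cost of computing them is counted. The rule computes $\bar\theta$ internally and takes large and negative steps. Its purpose is to establish tightness, and we do not propose it for practice.

## 6 Conclusion

We determined the optimal scaling law of kernel regression in data and compute, over all optimizers based on inner products and linear combinations. The hard regime of SGD splits in two. Above $s_c$ the obstruction is specific to the method. Below $s_c$ it applies to every optimizer in the class with comparable cost.

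Three questions are not resolved here: the exact logarithmic factor in the compute term, the upper bound under fourth moments alone, and the optimal law when memory is also limited or coordinates can be read.

# Appendix

## A Related Work

**Schedules and momentum under power laws.** The minimax rate is classical (Caponnetto & De Vito, 2007). The easy and hard phases of bounded schedules are analyzed by Li et al. (2026), Bordelon & Mori (2026) and Wen et al. (2026). Momentum is studied by Jain et al. (2018), Zhang et al. (2024), Yarotsky (2025) and Wang et al. (2026b), and together with preconditioning in arXiv:2612.08755. Morwani et al. (2026) prove lower bounds for particular momentum recursions. Theorem 4.2 places no restriction on the form of the recursion.

**Preconditioned solvers.** Our upper bound is assembled from existing ideas: subsampled kernel preconditioners (Rudi et al., 2017), recursive Chebyshev iteration (Spielman & Teng, 2014), multi-level regularized sketches (Dereziński et al., 2025; Dereziński & Sidford, 2025) and growing batches (Frostig et al., 2015). We choose the levels so that the cost meets the lower bound. The exponent $\beta+2$ also appears in the iteration complexity of exact conjugate gradients under power laws (Velikanov & Yarotsky, 2024).

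**Query lower bounds.** The bounds of Nemirovsky (1992) and Woodworth & Srebro (2016) need a dimension larger than the number of queries. Cesa-Bianchi et al. (2015) and Fernández et al. (2019) count single entries of the kernel matrix, whereas one inner product in SGD combines many entries. Rashtchian et al. (2020) and Needell et al. (2022) study bilinear queries for other matrix problems.

The closest work is Braverman et al. (2020). From it we take two ideas: using a random matrix whose least eigenvalue is of order $J^{-2}$, and passing from linear systems to an eigenvalue problem. Their proof uses the fact that a smaller Wishart matrix remains after matrix–vector queries. That structure is unavailable after general scalar measurements, and we replace it by a volume argument.

## B Proof Sketch of Theorem 4.1

**Step 1: The hard distribution.** Draw $W$ uniformly from the convex body $\{0\preceq W\preceq I\}$, whose dimension is $p\eqsim J^2$. Its extreme eigenvalues lie about $1/p$ from $0$ and $1$.

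**Step 2: A solver finds extreme eigenvectors.** If the least eigenvalue is isolated, one accurate solve with a random right-hand side reveals its eigenvector. The same holds for $I-W$.

**Step 3: Few measurements leave a large slice.** After at most $p/2$ measurements, $W$ is uniform on a slice of dimension at least $p/2$. Shrinking the slice toward its barycenter $R$ by the factor $1-t$ removes at least about $pt/2$ of its mass.

**Step 4: The contradiction.** Once the extreme eigenvectors have been found and measured, $R$ nearly agrees with $W$ on them. Shrinking toward $R$ then barely moves the extreme eigenvalues, so it removes less mass than Step 3 requires.

## C Proofs for Section 4

Let $\mathcal K$ be the set of symmetric $J\times J$ matrices with $0\preceq W\preceq I$, and set

$$p=\tfrac12J(J+1),\qquad\delta=10^{-7},\qquad t=\delta/p .$$

Write $\omega_1\leqslant\dots\leqslant\omega_J$ for the eigenvalues of $W$, and $v$ for a unit eigenvector of $\omega_1$. Call $W\in\mathcal K$ *regular* if

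$$t/100\leqslant\omega_1\leqslant t\qquad\text{and}\qquad\sum_{j\geqslant2}\omega_j^{-1}\leqslant100p .$$

A regular $W$ satisfies $W\succeq\mu_JI$, because $p\leqslant J^2$. It also satisfies $\omega_2\geqslant1/(100p)\geqslant2t$.

### C.1 Step 1: The Hard Distribution

**Lemma C.1.** *If $W$ is uniform on $\mathcal K$, then*

$$\mathbb P(\omega_1\leqslant t)\leqslant\delta,\qquad\mathbb P(\omega_1\leqslant t,\ W\text{ not regular})\leqslant0.02\,\delta .$$

*Proof.* By Weyl's integration formula, the ordered eigenvalues have density proportional to $\prod_{i<j}(\omega_j-\omega_i)$. Substitute $\omega_j=\omega_1+(1-\omega_1)\nu_j$ for $j\geqslant2$. The density of $(\omega_1,\nu)$ is then proportional to

$$(1-\omega_1)^{p-1}\cdot\prod_{j\geqslant2}\nu_j\prod_{2\leqslant i<j}(\nu_j-\nu_i),\qquad0\leqslant\nu_2\leqslant\dots\leqslant\nu_J\leqslant1 .$$

Hence $\omega_1$ and $\nu$ are independent, and $\mathbb P(\omega_1\leqslant r)=1-(1-r)^p\leqslant pr$.

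Let $k=J(J-1)/2$. In the integral for $\mathbb P(\nu_2\geqslant r)$, substitute $\nu_j\mapsto r+(1-r)\nu_j$. This gives

$$1\geqslant\mathbb P(\nu_2\geqslant r)=(1-r)^k\,\mathbb E\prod_{j\geqslant2}\Big(1+r\frac{1-\nu_j}{\nu_j}\Big)\geqslant(1-r)^k\Big(1+r\,\mathbb E\sum_{j\geqslant2}\frac{1-\nu_j}{\nu_j}\Big).$$

Letting $r\downarrow0$ yields $\mathbb E\sum_{j\geqslant2}\nu_j^{-1}\leqslant k+J-1\leqslant p$. Since $\omega_j\geqslant\nu_j$, independence and Markov's inequality give

$$\mathbb P\Big(\omega_1\leqslant t,\ \sum_{j\geqslant2}\omega_j^{-1}>100p\Big)\leqslant\delta/100 .$$

Adding $\mathbb P(\omega_1<t/100)\leqslant\delta/100$ proves the claim. □

### C.2 Step 2: From a Solver to an Eigenvector

**Lemma C.2.** *Let $n=\lceil\log_2(8000J)\rceil$. Given a solver as in Theorem 4.1, there is a procedure that makes at most $n(q+J)$ measurements and returns a unit vector $u$. For every regular $W$, it satisfies $\min_\pm\|u\pm v\|\leqslant0.01$ with probability at least $0.83$.*

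*Proof.* Draw $g\sim\mathcal N(0,I_J)$ and start from $w=0$. Repeat the following $n$ times: compute $g-Ww$ with $J$ measurements, run the solver on this residual with a fresh seed, and add its output to $w$. Return $u=w/\|w\|$, or any unit vector if $w=0$.

Let $W$ be regular. Then $\mathbb E\|Ww-g\|^2\leqslant2^{-n}J\leqslant1/8000$. Write $g_j$ for the coordinates of $g$ in the eigenbasis of $W$. The three events

$$\|Ww-g\|\leqslant\tfrac1{20},\qquad|g_1|\geqslant\tfrac1{10},\qquad\sum_{j\geqslant2}|g_j|/\omega_j\leqslant2000p$$

fail with probabilities at most $0.05$, $0.08$ and $0.04$. The first and third bounds are Markov's inequality, using $\mathbb E|g_j|\leqslant0.8$. The second follows from the bound on the Gaussian density.

When all three hold, $|\langle w,v\rangle|\geqslant1/(20t)$. The component of $w$ orthogonal to $v$ has norm at most $\sum_{j\geqslant2}(|g_j|+\frac1{20})/\omega_j\leqslant2005p$. The angle between $w$ and the line through $v$ therefore has tangent at most $40100\,\delta<0.01$. □

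### C.3 Step 3: The Slice Left by the Measurements

**Lemma C.3.** *Let $W$ be uniform on $\mathcal K$, and let a randomized algorithm make at most $p/2$ adaptive linear measurements. There is a matrix $R\in\mathcal K$, determined by the seed and the answers, that agrees with $W$ on every measurement made and satisfies*

$$\mathbb P\big(W\succeq tR\ \text{ and }\ I-W\succeq t(I-R)\big)\leqslant e^{-\delta/2}.$$

*Proof.* Fix the seed. Let $\mathcal S$ be the affine space of symmetric matrices consistent with the answers, so that $\dim\mathcal S\geqslant p/2$. Almost surely $W$ is interior to $\mathcal K$. Hence $\mathcal C=\mathcal K\cap\mathcal S$ is a convex body in $\mathcal S$.

Given the answers, $W$ is uniform on $\mathcal C$. This follows by induction on the measurements, each of which is a linear functional determined by the earlier answers. If the functional is constant on the current affine space, nothing changes. Otherwise, by Fubini's theorem, conditioning the uniform law on its value gives the uniform law on the corresponding slice.

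Let $R$ be the barycenter of $\mathcal C$. The set $tR+(1-t)\mathcal C$ lies in $\mathcal C$ and has conditional probability

$$(1-t)^{\dim\mathcal S}\leqslant e^{-\delta/2}.$$

The matrix $(W-tR)/(1-t)$ always lies in $\mathcal S$. Thus $W$ belongs to this set exactly when $0\preceq W-tR\preceq(1-t)I$, which is the stated event. □

### C.4 Step 4: Proof of Theorem 4.1

Suppose $q<J^2/(20\log J)$, and draw $W$ uniformly from $\mathcal K$. Run the procedure of Lemma C.2 on $W$ to obtain $u$, and measure $u^\top Wu$. Do the same for $I-W$, whose measurements are obtained from those of $W$. For large $J$, the total number of measurements is at most

$$2n(q+J)+2\leqslant J^2/4\leqslant p/2 .$$

Let $R$ be the matrix given by Lemma C.3.

We claim that $W\succeq tR$ in each of two cases.

- **Case 1: $\omega_1>t$.** Then $W\succeq tI\succeq tR$.
- **Case 2: $W$ is regular and the procedure succeeds.** Choose the sign of $v$ so that $\|u-v\|\leqslant0.01$. Since $u^\top Ru=u^\top Wu$ and $R,W\in\mathcal K$,
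$$\|R^{1/2}v\|\leqslant\|R^{1/2}u\|+0.01=\|W^{1/2}u\|+0.01\leqslant\sqrt t+0.02 .$$
Hence $v^\top Rv\leqslant10^{-3}$. For any $\xi=av+\xi_\perp$ with $\xi_\perp\perp v$,
$$t\,\xi^\top R\xi\leqslant2t\big(10^{-3}a^2+\|\xi_\perp\|^2\big)\leqslant\omega_1a^2+\omega_2\|\xi_\perp\|^2\leqslant\xi^\top W\xi .$$

The matrix $W$ is regular with probability at most $\delta$. Lemmas C.1 and C.2 therefore give

$$\mathbb P(W\not\succeq tR)\leqslant0.02\,\delta+0.17\,\delta=0.19\,\delta .$$

The matrix $I-W$ is also uniform on $\mathcal K$, and $I-R\in\mathcal K$ agrees with it on every measurement. The same argument bounds $\mathbb P(I-W\not\succeq t(I-R))$ by $0.19\,\delta$.

So one of the two inequalities fails with probability at most $0.38\,\delta$. By Lemma C.3, this probability is at least $1-e^{-\delta/2}>0.49\,\delta$, a contradiction. □

### C.5 Proof of Theorem 4.2

Set

$$J=\lceil5\sqrt{Q\log Q}\,\rceil,\qquad\Lambda=(2J)^{-\beta},\qquad\rho^2=(\Lambda\mu_J)^s .$$

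Then $Q<J^2/(20\log J)$ for large $Q$.

**The regression problem.** Fix $\mu_JI\preceq W\preceq I$ and a unit vector $b\in\mathbb R^J$. Let $z\sim\mathcal N(0,I_J)$. Let $x'$ be an independent centered Gaussian vector with covariance eigenvalues $(2i)^{-\beta}$, $i\geqslant1$. Define

$$x=\big((\Lambda W)^{1/2}z,\ x'\big),\qquad y=\rho\langle b,z\rangle+\epsilon .$$

In each block, the $i$-th largest eigenvalue is at most $(2i)^{-\beta}$. Merging the blocks gives $(2j)^{-\beta}\leqslant\lambda_j\leqslant j^{-\beta}$. The target lies in the first block, whose eigenvalues are at least $\Lambda\mu_J$, so $\sum_j\alpha_j^2\leqslant\rho^2(\Lambda\mu_J)^{-s}=1$. The distribution is therefore in $\mathcal P$.

**Simulating the optimizer.** Knowing $b$ but not $W$, we can draw all the triples $(z_k,x_k',\epsilon_k)$ and compute the labels. Every held vector has the form $\sum_ka_kx_k$ with known coefficients. It thus equals $((\Lambda W)^{1/2}u,u')$, where $u=\sum_ka_kz_k$ and $u'=\sum_ka_kx'_k$ are known. The inner product of two held vectors is

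$$\Lambda\,u^\top W\tilde u+\langle u',\tilde u'\rangle,$$

which requires one linear measurement of $W$.

**Extracting a solver.** If the output is $\hat\theta=((\Lambda W)^{1/2}u,u')$, return $w=\Lambda u/\rho$. By independence of the blocks,

$$\mathcal E(\hat\theta)\geqslant\|\Lambda Wu-\rho b\|^2=\rho^2\|Ww-b\|^2 .$$

Suppose the worst-case expected risk were at most $\rho^2/2$. After rescaling general right-hand sides to unit length, we would have a solver with at most $Q$ measurements, contradicting Theorem 4.1. Hence the risk exceeds

$$\rho^2/2\eqsim J^{-s(\beta+2)}\eqsim(Q\log Q)^{-s(1+\beta/2)}.$$

The argument does not depend on $N$, on $\sigma$, or on the number of linear combinations. □

## D Proofs for Section 5

Write $A\approx B$ if $\frac{29}{30}B\preceq A\preceq\frac{31}{30}B$. For real $j\geqslant1$, put $A_j=H+j^{-\beta}I$. The capacity condition gives

$$\operatorname{tr}(A_j^{-1}H)\leqslant\sum_i\min\{1,(j/i)^\beta\}\leqslant\frac{\beta}{\beta-1}\,j .\tag{4}$$

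### D.1 The Preconditioner

**Lemma D.1.** *There is a constant $C_1$ such that the empirical covariance $\hat H$ of $n\geqslant C_1j$ samples satisfies $\hat H+j^{-\beta}I\approx A_j$ with probability at least $1-e^{-j}$.*

*Proof.* We use Theorem 9 of Koltchinskii & Lounici (2017). For a centered sub-Gaussian vector with covariance $\Sigma\preceq I$, and for $\tau\geqslant1$, it gives, with probability at least $1-e^{-\tau}$,

$$\|\hat\Sigma-\Sigma\|\lesssim\sqrt{\frac{\operatorname{tr}\Sigma+\tau}{n}}+\frac{\operatorname{tr}\Sigma+\tau}{n}.$$

Apply it to $A_j^{-1/2}x$ multiplied by an independent random sign, which leaves the empirical covariance unchanged. Take $\tau=j$ and use (4). □

Fix levels $J=j_0<j_1<\dots<j_L=d$. Let $\hat H_\ell$ be the empirical covariance of $\lceil C_1j_\ell\rceil$ stored samples, and put $\hat A_\ell=\hat H_\ell+j_\ell^{-\beta}I$. Applying $\hat A_\ell$ to a vector costs $O(j_\ell)$ operations.

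**Lemma D.2.** *After $O(J^2)$ operations of setup, a linear operator $S$ can be applied to any held vector at cost*

$$\Gamma\leqslant C^{L+1}d^{\beta/2}\Big(J^{1-\beta/2}+\sum_{\ell=1}^Lj_\ell\,j_{\ell-1}^{-\beta/2}\Big).\tag{5}$$

*If $\hat A_\ell\approx A_{j_\ell}$ for all $\ell$, then $S$ is self-adjoint and $\|A_d^{1/2}SA_d^{1/2}-I\|\leqslant1/10$.*

*Proof.* We construct operators $S_\ell$ that satisfy $S_\ell\approx\hat A_\ell^{-1}$ under the stated hypothesis.

Let $X$ have the $n$ samples of level $0$ as columns. By the Woodbury identity,

$$S_0:=\hat A_0^{-1}=J^\beta\big(I-X(X^*X+nJ^{-\beta}I)^{-1}X^*\big).$$

The Gram matrix $X^*X$ costs $O(J^2)$ operations once. Each application of $S_0$ then costs $\Gamma_0=O(J)$.

For $\ell\geqslant1$, let $r=(j_{\ell-1}/j_\ell)^\beta$. Since $rA_{j_{\ell-1}}\preceq A_{j_\ell}\preceq A_{j_{\ell-1}}$, the induction hypothesis places the spectrum of $M=\hat A_\ell^{1/2}S_{\ell-1}\hat A_\ell^{1/2}$ in $[r/2,2]$. There is a rescaled Chebyshev polynomial $P$ of degree $O(r^{-1/2})$ with $P(0)=1$ and $|P|\leqslant1/30$ on this interval. Put

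$$\pi(u)=\frac{1-P(u)}u,\qquad S_\ell=\pi(S_{\ell-1}\hat A_\ell)\,S_{\ell-1}.$$

Then $\hat A_\ell^{1/2}S_\ell\hat A_\ell^{1/2}=I-P(M)$. So $S_\ell$ is self-adjoint and $S_\ell\approx\hat A_\ell^{-1}$.

The polynomial does not depend on the data, so Horner's rule always applies $S_\ell$ at cost

$$\Gamma_\ell\leqslant C(j_\ell/j_{\ell-1})^{\beta/2}(\Gamma_{\ell-1}+j_\ell).$$

Dividing by $j_\ell^{\beta/2}$ and iterating gives (5) for $S=S_L$. Finally, $\frac{29}{31}A_d^{-1}\preceq S\preceq\frac{31}{29}A_d^{-1}$. □

### D.2 Choice of the Levels

Let $d_*=N^{1/(s\beta+1)}$.

**Case $\beta\leqslant2$.** Take $d=d_*$, $J=\sqrt d$, $L=\lceil1/(s\beta)\rceil$ and $j_\ell=Jd^{\ell/(2L)}$. Since $j^{1-\beta/2}\leqslant d^{1-\beta/2}$ for $j\leqslant d$, (5) gives

$$\Gamma\lesssim d^{1+1/(2L)}\leqslant d^{1+s\beta/2},$$

which is polynomially smaller than $N$.

**Case $\beta>2$.** For $d\leqslant d_*$, take $J=\min(d,\sqrt Q)$ and

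$$j_\ell=\min\big\{d,\ 2J(j_{\ell-1}/J)^{\beta/2}\big\},$$

stopping when $d$ is reached. For $1\leqslant\ell<L$ we have $\log_2(j_\ell/J)\geqslant(\beta/2)^{\ell-1}$, so $L\lesssim\log\log Q$. Each summand in (5) is at most $2J^{1-\beta/2}$. Hence

$$\Gamma\leqslant(\log Q)^{c_1}J(d/J)^{\beta/2}$$

for a constant $c_1$ independent of $d$. Now choose

$$d=\min\Big\{d_*,\ Q^{\frac12+\frac1\beta}(\log Q)^{-2(c_1+1)/\beta}\Big\}.$$

If $J=\sqrt Q$, this gives $\Gamma\leqslant Q/\log Q$. If $J=d$, then $L=0$ and $\Gamma\lesssim\sqrt Q$.

In both cases $J$ is at least a fixed positive power of $N$, and

$$J^2+\Gamma\log N\lesssim Q,\qquad\sum_\ell j_\ell\lesssim d,\qquad d^{-s\beta}\leqslant N^{-\frac{s\beta}{s\beta+1}}+Q^{-s(1+\frac\beta2)}(\log Q)^c .\tag{6}$$

The last term is not needed when $\beta\leqslant2$.

### D.3 Proof of Theorem 5.1

By (6), the method uses $O(N+J^2+K\Gamma)=O(Q)$ operations and stores $O(d)$ vectors. It uses at most $O(d)+\pi^2N/24\leqslant N/2$ samples.

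**Approximation error.** Put $A=A_d=H+\mu I$ and $\theta_\mu=A^{-1}\mathbb E[yx]$. In the eigenbasis, for $s\leqslant1$,

$$\mathcal E(\theta_\mu)+\mu\|\theta_\mu\|^2=\sum_j\alpha_j^2\frac{\lambda_j^s\mu}{\lambda_j+\mu}\leqslant\mu^s,\qquad\|\theta_\mu\|_A^2=\sum_j\alpha_j^2\frac{\lambda_j^{s+1}}{\lambda_j+\mu}\leqslant1 .\tag{7}$$

**Contraction.** Let $B_i$ be the empirical covariance of batch $i$ plus $\mu I$. Let $G$ be the event that $\hat A_\ell\approx A_{j_\ell}$ for all $\ell$ and $B_i\approx A$ for all $i$. Since $m_i\gtrsim N/\log^2N$ exceeds $C_1d$, Lemma D.1 gives $\mathbb P(G^c)\lesssim e^{-J}\log N$. This is smaller than any power of $1/N$. On $G$,

$$\|I-A^{1/2}SB_iA^{-1/2}\|\leqslant\tfrac1{10}+\tfrac{11}{10}\cdot\tfrac1{30}\leqslant\tfrac14 .\tag{8}$$

By (3), the error $\Delta_i=\vartheta_i-\theta_\mu$ satisfies $\Delta_i=(I-SB_i)\Delta_{i-1}-S\xi_i$, where

$$\xi_i=\frac1{m_i}\sum_{k\in\mathcal B_i}(\langle\theta_\mu,x_k\rangle-y_k)x_k+\mu\theta_\mu .$$

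Thus, on $G$,

$$\|\Delta_K\|_A\leqslant4^{-K}+\tfrac{11}{10}\sum_{i=1}^K4^{-(K-i)}\|\xi_i\|_{A^{-1}}.\tag{9}$$

**Noise.** Each $\xi_i$ is a centered sample mean. Under Assumption 2.2, the $L^4$ and $L^2$ norms are comparable for linear functionals of $x$ and for their $L^2$ limits, including $f^*$. Cauchy–Schwarz in each eigendirection, together with (4) and (7), gives

$$\mathbb E\|\xi_i\|^2_{A^{-1}}\leqslant\frac{\mathbb E\big[(\langle\theta_\mu,x\rangle-y)^2\|x\|^2_{A^{-1}}\big]}{m_i}\lesssim\frac{\big(\sigma^2+\mathcal E(\theta_\mu)\big)\operatorname{tr}(A^{-1}H)}{m_i}\lesssim\frac{(K-i+1)^2d}{N}.$$

Minkowski's inequality in (9) now yields $\mathbb E[\|\Delta_K\|_A^2\mathbf 1_G]\lesssim d/N$.

**The output.** By (7), $\|\theta_\mu\|\leqslant\mu^{-1/2}$. If $\|\vartheta_K\|>2\mu^{-1/2}$, then $\|\Delta_K\|_A\geqslant1\geqslant\|\theta_\mu\|_A$. So replacing $\vartheta_K$ by $0$ in that case does not increase the error. We also always have $\|\bar\theta-\theta_\mu\|_A^2\leqslant18/\mu$, so $G^c$ contributes negligibly. Hence $\mathbb E\|\bar\theta-\theta_\mu\|_A^2\lesssim d/N$. With (7) and $d\leqslant d_*$, we obtain

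$$\mathbb E\big[\mathcal E(\bar\theta)+\mu\|\bar\theta\|^2\big]\lesssim\mu^s+\frac dN\lesssim d^{-s\beta}.\tag{10}$$

The theorem follows from (6). □

### D.4 Proof of Proposition 5.2

Set $\eta_k=0$ on the first $\lfloor N/2\rfloor$ samples, and use them to compute $S$ and $\bar\theta$. Split the remaining samples into $K'=\lceil\beta\log N\rceil$ blocks of size $m=\lfloor N/(2K')\rfloor$, giving any leftover samples learning rate $0$. Let $H_i'$ be the empirical covariance of block $i$.

Start from $r_0=\bar\theta$. Before block $i$, compute $w_i=Sr_{i-1}$. Within the block, use

$$\eta_k=\frac{\langle x_k,w_i\rangle}{m\,(y_k-\langle\theta_k,x_k\rangle)} .$$

The denominator is nonzero almost surely, because $\sigma>0$. Over the block, the SGD iterate moves by $H_i'w_i$. After the block, set $r_i=r_{i-1}-(H_i'+\mu I)w_i$. As a safeguard, use $\eta_k=0$ whenever the step would make $\|\theta_{k+1}\|>10\mu^{-3/2}$. The added cost is $O(N+K'\Gamma)=O(Q)$.

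Enlarge the definition of $G$ to require $H_i'+\mu I\approx A$ for all $i$. Its complement still has superpolynomially small probability. On $G$, the adjoint of (8) gives $\|r_i\|_{A^{-1}}\leqslant4^{-i}\mu^{-1/2}\|\bar\theta\|$. Consequently,

$$\sum_i\|w_i\|_A\leqslant\tfrac{11}{10}\sum_i\|r_{i-1}\|_{A^{-1}}\leqslant\tfrac32\,\mu^{-1/2}\|\bar\theta\| .$$

Every partial sum of $H_i'$ has norm at most $3$, and $\|\bar\theta\|\leqslant2\mu^{-1/2}$. So all iterates have norm at most $3\sum_i\|w_i\|\leqslant9\mu^{-3/2}$, and the safeguard is inactive on $G$. Telescoping gives

$$\theta_N=\bar\theta-r_{K'}-\mu\sum_iw_i .$$

Since $4^{-K'}\leqslant\mu$ and $H\preceq2A^{-1}$, we obtain $\|\theta_N-\bar\theta\|_H\leqslant3\sqrt\mu\,\|\bar\theta\|$ on $G$. Off $G$, the safeguard bounds the risk by a power of $N$. Equation (10) now gives $\mathbb E\,\mathcal E(\theta_N)\lesssim d^{-s\beta}$. □

## E Proof of Theorem 3.1

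**Upper bound.** For $s\leqslant1$, apply Theorem 5.1 with $Q/C_0$ in place of $Q$, where $C_0$ absorbs the constant in its cost. For $s>1$, use (2), which costs $2N$ operations.

**Lower bound.** The compute term is Theorem 4.2. For the statistical term, we verify the classical argument within $\mathcal P$. Let $d=\lceil N^{1/(s\beta+1)}\rceil$ and $x=d^{-\beta/2}z$ with $z\sim\mathcal N(0,I_d)$. Consider the targets

$$f^*=\tau\sum_{j\leqslant d}\varsigma_jz_j,\qquad\varsigma\in\{\pm1\}^d,\qquad\tau^2=\min(1,\sigma^2/4)\,d^{-1-s\beta}.$$

All these distributions lie in $\mathcal P$. For two sign vectors that differ in one coordinate, the laws of the data have Kullback–Leibler divergence $2N\tau^2/\sigma^2\leqslant1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Under uniformly random signs, any estimator therefore misjudges each sign with probability at least $1/4$, and each such error contributes at least $\tau^2$ to the risk. Hence

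$$\mathcal E^*(N,Q)\geqslant d\tau^2/4\eqsim N^{-s\beta/(s\beta+1)}.$$

The larger of the two lower bounds is at least half their sum. □
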